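# Monotone Decisions without Monotone Probabilities in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian network with a binary output variable is *isotone in mode* if higher observations never lower its decision, and *isotone in distribution* if they never lower the probability of the higher output value. The second property implies the first. We ask whether every network with the first property can be rebuilt at moderate cost to have the second, without changing any decision. For binary observable variables, we prove that a polynomial increase in size always suffices if and only if $\mathrm{PP}\subseteq\mathrm{A_0PP/poly}$, a collapse that would imply $\mathrm{NP^{PP}}\subseteq\mathrm{PP/poly}$. We also prove an unconditional separation. There are trees of size polynomial in $n$, with a single intermediate variable, that are isotone in mode, while every network that is isotone in distribution and makes exactly the same decisions needs a junction-tree table of size $2^{\Omega(n^{1/4})}$. Both results rest on a constraint that monotonicity imposes on rules of the form "(first and second) or (third and fourth)".

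## 1 INTRODUCTION

The users of a diagnostic model expect that worse findings will not lead to a milder diagnosis. They may also expect that worse findings will not lower the computed risk. Van der Gaag, Bodlaender and Feelders [1] formalised these expectations for Bayesian networks as monotonicity *in mode* and monotonicity *in distribution*. They showed that verifying monotonicity is $\mathrm{coNP^{PP}}$-complete, and proposed an approximate method for monotonicity in distribution. They noted that the decomposition behind this method had no known counterpart for monotonicity in mode. Later work addressed the ordering of values [2], exact verification [3], and learning under order constraints [4].

For a binary output variable, monotonicity in distribution implies monotonicity in mode. The converse fails already for a single observable variable [1], but such examples are repaired by adjusting a few probabilities. More generally, very different networks can make the same decisions [5]. The question therefore remains whether the two concepts differ in what they allow a compact network to decide. If they did not, a network engineer could always work with the stronger concept and lose nothing.

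We show that they do differ, even if the network may be rebuilt from scratch, with new arcs and new intermediate variables. Throughout, the observable and output variables are binary, and the new network must make the same decision on every input.

- For networks of unrestricted structure, we characterise when the conversion is possible. A polynomial increase in size always suffices if and only if $\mathrm{PP}\subseteq\mathrm{A_0PP/poly}$ (Theorem 1). This inclusion implies $\mathrm{NP^{PP}}\subseteq\mathrm{PP/poly}$. Non-uniformly, the $\mathrm{NP^{PP}}$-complete MAP problem [6] would then be no harder than inference.
- If the new network is to have a small junction tree, no assumption is needed. For a family of trees of polynomial size, the conversion forces tables of size $2^{\Omega(n^{1/4})}$, even if arbitrary real probabilities are allowed (Theorem 2).

Exponential costs of monotonicity are known for circuits without negations [7, 8] and for threshold networks without negative weights [9]. Those bounds restrict every component of the model. Here the components are unrestricted, and only the computed probability has to be monotone. The closest technical precedents are the work of Beigel, Reingold and Spielman [10], who combined threshold decisions through rational approximation, and the converse by Sherstov [11], who extracted rational approximations from sign representations of conjunctions. We use the former technique to build our networks. Our main lemma is a converse in the spirit of the latter: from a *monotone* representation it extracts a one-sided approximation, without any division.

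Section 2 fixes our terminology. Section 3 proves the main lemma. Section 4 treats networks of unrestricted structure, and Section 5 gives the unconditional bound. Section 6 discusses consequences and open questions.

## 2 BAYESIAN NETWORKS

A *network* $\mathcal B$ consists of an acyclic digraph and a conditional probability table for each of its variables. The product of the tables is its joint distribution $\Pr$. A network has binary *observable* variables, a binary *output* variable $C$, and any number of *intermediate* variables with finitely many values. Binary values are written $0$ and $1$. Assignments $x$ to the observable variables are ordered coordinatewise by $\preceq$, and $|x|$ is the number of ones in $x$. We require $\Pr(x)>0$ for all $x$, so that every posterior is defined. We abbreviate $\Pr(C=c,x)$ to $\Pr(c,x)$.

A real function $g$ is *isotone* if $x\preceq x'$ implies $g(x)\le g(x')$. The *decision* of $\mathcal B$ on $x$ is $1$ if $\Pr(1,x)>\Pr(0,x)$, and $0$ otherwise. For a binary output, the concepts of [1] take the following form.

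**Definition 1** *A network is* isotone in mode *if its decision is an isotone function of $x$. It is* isotone in distribution *if $\Pr(C=1\mid x)$ is an isotone function of $x$. Two networks with the same observable variables are* equivalent *if they make the same decision on every $x$.*

We use two measures of cost. The *size* of a network with rational probabilities is the number of bits in its description. The second measure applies to real probabilities as well. A *junction tree* is a tree of sets of variables, called bags, such that each variable shares a bag with all its parents, and the bags containing any one variable form a subtree.

**Definition 2** *The* table size *of a bag is its number of joint value assignments. The* table width *$\omega(\mathcal B)$ is the minimum, over all junction trees of $\mathcal B$, of the largest table size of a bag.*

## 3 MARGINS OF MONOTONE SCORES

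A real function $g$ is a *score* for a Boolean function $f$ if $g(x)>0$ holds exactly when $f(x)=1$. A network that is isotone in distribution supplies an isotone score for its decision, namely
$$g(x)=\frac{\Pr(1,x)-\Pr(0,x)}{\Pr(x)}. \tag{1}$$

A score may in general take values of any magnitude on both sides of zero. We show that some isotone scores must contain a more constrained object.

**Definition 3** *A real function is a* one-sided test *for a subset $S$ of its domain if it is at least $2$ on $S$ and lies in $[0,1]$ outside $S$.*

### 3.1 COMBINING FOUR CRITERIA

For a Boolean function $h$, we define on four disjoint blocks of variables
$$F_h(x_1,x_2,x_3,x_4)=\big(h(x_1)\wedge h(x_2)\big)\vee\big(h(x_3)\wedge h(x_4)\big).$$
If $h$ is isotone, then so is $F_h$.

**Lemma 1** *Let $h$ be isotone and non-constant, and let $g$ be an isotone score for $F_h$. Then there are a function $g^*$, obtained from $g$ by fixing three blocks, and a number $\lambda\neq0$, such that $1+\lambda g^*$ is a one-sided test for $h^{-1}(1)$ or for $h^{-1}(0)$. Moreover, $1/|\lambda|$ is a value of $g$.*

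**Proof.** Let $\mathbf 0$ and $\mathbf 1$ be the lowest and highest assignments to a block, so that $h(\mathbf 0)=0$ and $h(\mathbf 1)=1$. Each of
$$g_1(x)=g(x,\mathbf 1,\mathbf 0,\mathbf 0),\qquad g_2(x)=g(\mathbf 1,x,\mathbf 0,\mathbf 0),$$
$$g_3(x)=g(\mathbf 0,\mathbf 0,x,\mathbf 1),\qquad g_4(x)=g(\mathbf 0,\mathbf 0,\mathbf 1,x)$$
is a score for $h$. Define their smallest margins by
$$t_i^+=\min_{h(x)=1}g_i(x)>0,\qquad t_i^-=\min_{h(x)=0}\big(-g_i(x)\big)\ge0 .$$
It is impossible that $t_2^+<t_3^-<t_4^+<t_1^-<t_2^+$, so one of these four inequalities fails.

Suppose that $t_2^+\ge t_3^-$. Choose $w$ with $h(w)=0$ and $g_3(w)=-t_3^-$. Then $g^*(x)=g(\mathbf 1,x,w,\mathbf 1)$ is a score for $h$. Since $g$ is isotone,
$$h(x)=1\ \Rightarrow\ g^*(x)\ge g_2(x)\ge t_2^+,$$
$$h(x)=0\ \Rightarrow\ 0\ge g^*(x)\ge g_3(w)\ge-t_2^+ .$$
Hence $1+g^*/t_2^+$ is a one-sided test for $h^{-1}(1)$.

Suppose that $t_3^-\ge t_4^+$. Choose $w$ with $h(w)=1$ and $g_4(w)=t_4^+$. Then $g^*(x)=g(\mathbf 0,\mathbf 0,x,w)$ is a score for $h$, and
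$$h(x)=0\ \Rightarrow\ g^*(x)\le g_3(x)\le-t_4^+,$$
$$h(x)=1\ \Rightarrow\ 0<g^*(x)\le g_4(w)=t_4^+ .$$
Hence $1-g^*/t_4^+$ is a one-sided test for $h^{-1}(0)$.

The cases $t_4^+\ge t_1^-$ and $t_1^-\ge t_2^+$ follow by exchanging $(x_1,x_2)$ with $(x_3,x_4)$. □

### 3.2 AN EXAMPLE

Both here and in Section 5 we use an inequality of Ehlich, Zeller, Rivlin and Cheney; see [12]. Suppose that the values of a real polynomial $q$ at $0,1,\dots,L$ lie in an interval of length $B$, and that $|q(0)-q(1)|\ge\theta>0$. Then
$$\deg q\ \ge\ \sqrt{\theta L/(\theta+B)}. \tag{2}$$

Let $h$ be the majority of $n$ findings, with $n$ odd. Then $F_h$ has a polynomial score of degree $O(\log n)$ [10]. Now take an isotone polynomial score. Apply Lemma 1, and average the test over all permutations of the free block. The result is a polynomial in $|x|$, of no larger degree, that lies in $[0,1]$ at $(n+1)/2$ consecutive integers and is at least $2$ at an adjacent integer. After division by the latter value, (2) gives degree $\Omega(\sqrt n)$. So even for this simple rule, an isotone score is much more complicated than an arbitrary one.

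### 3.3 ENCODING A TEST FOR ZERO

Lemma 1 does not say which of its two outcomes occurs. We therefore construct a criterion for which both outcomes solve the same problem.

Let $p\colon\{0,1\}^{m-1}\to\mathbb Z$. A block $x=(\sigma,v,u)$ consists of a bit $\sigma$, an argument $v$ for $p$, and $m$ padding bits $u$. Define
$$h_p(x)=\begin{cases}1&\text{if }|x|>m,\\ 0&\text{if }|x|<m,\\ \sigma&\text{if }|x|=m\text{ and }p(v)=0,\\ 1-\sigma&\text{if }|x|=m\text{ and }p(v)\ne0.\end{cases}$$
Distinct assignments with $m$ ones are incomparable, so $h_p$ is isotone. Writing $p$ for $p(v)$, we further define
$$N(x)=(1+10p^2)\,100^{2|x|}+10\big(\sigma+10(1-\sigma)p^2\big)100^{|x|+m},$$
$$D(x)=(1+10p^2)\big(100^{2|x|}+100^{2m}+10\cdot100^{|x|+m}\big).$$
With $N_i=N(x_i)$ and $D_i=D(x_i)$, let
$$\Phi_p=2N_1N_2D_3D_4+2D_1D_2N_3N_4-D_1D_2D_3D_4 .$$

**Lemma 2** *Let $p$, $h_p$ and $\Phi_p$ be as above.*

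*a. The function $\Phi_p$ is a score for $F_{h_p}$, and $|\Phi_p|\ge D_1D_2D_3D_4/5$.*

*b. Let $g$ be an isotone score for $F_{h_p}$. Then three blocks and the bit $\sigma$ of the remaining block $x$ can be fixed such that, on the assignments with $|x|=m$, the function $1+\lambda g$ is a one-sided test for $p(v)=0$. Here $\lambda$ is as in Lemma 1.*

**Proof.** Put $\delta=|x|-m$. Then
$$\alpha:=\frac ND=\frac{100^{\delta}+10\alpha_0}{100^{\delta}+100^{-\delta}+10},\qquad\text{where }\ \alpha_0=\frac{\sigma+10(1-\sigma)p^2}{1+10p^2}.$$
Both $\alpha_0$ and $\alpha$ lie in $[0,1]$. If $\delta\ge1$, then $\alpha>0.9$, and if $\delta\le-1$, then $\alpha<0.1$. If $\delta=0$, then $|\alpha-\alpha_0|\le1/12$ and $|\alpha_0-h_p|\le1/11$. In all cases, $|\alpha-h_p|\le1/5$.

The quantity $\alpha(x_1)\alpha(x_2)+\alpha(x_3)\alpha(x_4)$ is therefore at least $0.64$ when $F_{h_p}=1$, and at most $0.4$ otherwise. Twice this quantity, minus one, equals $\Phi_p/(D_1D_2D_3D_4)$. This proves a.

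For b, apply Lemma 1. Set $\sigma=1$ if it yields a test for $h_p^{-1}(1)$, and $\sigma=0$ if it yields a test for $h_p^{-1}(0)$. □

## 4 COMPUTATIONAL COMPLEXITY

A *gap function* of size $s$ has the form $\Phi(x)=\sum_{y\in\{0,1\}^k}\Gamma(x,y)$, where $\Gamma$ takes values in $\{-1,0,1\}$ and is computed by a Boolean circuit with $s$ nodes, inputs included. It is a *counting function* if $\Gamma\ge0$. We call a family of such functions *small* if its size is polynomial in the input length.

Small gap functions include all integer functions computed by circuits of polynomial size. They are closed under differences, products of polynomially many factors, and summation over polynomially many input bits [13]. Small counting functions are likewise closed under sums and products.

A language is in $\mathrm{PP/poly}$ exactly if its characteristic function has small gap functions as scores. We also need a non-uniform version of Vyalyi's class $\mathrm{A_0PP}$ [14].

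**Definition 4** *A language is in $\mathrm{A_0PP/poly}$ if there are small gap functions $G_n$ and positive integers $t_n$ of polynomial bit length such that $G_n/t_n$ is a one-sided test for its words of length $n$.*

The scores $G_n-t_n$ show that $\mathrm{A_0PP/poly}\subseteq\mathrm{PP/poly}$.

We use two standard translations between networks and gap functions. First, consider a network with rational probabilities. Multiply each table by the product of its denominators, and let $Z$ be the product of these multipliers. Then $Z\Pr(c,x)$ is a sum, over the intermediate variables, of efficiently computable non-negative integers. It is thus a counting function of size polynomial in that of the network.

Conversely, given a gap function $\Phi$, let the bits of $x$ and $y$ be uniformly distributed roots. Represent the gates of $\Gamma$ by deterministic variables, and let $C=1$ with probability $(1+\Gamma(x,y))/2$. With $x$ observable, this network has polynomial size and satisfies
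$$\Pr(C=1\mid x)=\tfrac12+\Phi(x)/2^{k+1}. \tag{3}$$

The score (1) has a denominator. The next lemma removes it, by an argument that follows Toda and Ogiwara [15].

**Lemma 3** *Let $G$ be a small gap function and $T$ a positive small counting function. If $G/T$ is a one-sided test for a set $S$, then so is $G'/t$ for some small gap function $G'$ and some positive integer $t$ of polynomial bit length.*

**Proof.** Call a predicate *exact* if its $0/1$ indicator is a small gap function. Predicates with circuits of polynomial size are exact, and so are negations of exact predicates.

We claim that if $R(x,y)$ is exact, with $y\in\{0,1\}^\ell$, then so is $\exists y\,R(x,y)$. By the isolation lemma [16], there is a random affine subspace of $\mathbb F_2^\ell$ that meets any given non-empty set in exactly one point with probability $\Omega(1/\ell)$. By a union bound over $x$, there are polynomially many fixed subspaces $H_j$ such that each non-empty set $\{y:R(x,y)\}$ meets some $H_j$ in exactly one point. The required indicator is then
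$$1-\prod_j\Big(1-\sum_{y\in H_j}R(x,y)\Big).$$
Hence every predicate in the polynomial hierarchy is exact.

Stockmeyer [17] showed that the number of satisfying assignments of a given circuit can be approximated within a factor of $2$ in deterministic polynomial time with a $\Sigma_2^p$ oracle. Apply this to the counting function $T^4$, and choose a polynomially bounded $k$ with $T^4\le2^k$. Rounding the approximation gives an integer $j(x)\in\{0,\dots,k\}$ with
$$2^{j(x)}\le T(x)^4\le2^{j(x)+3}.$$
The predicates $j(x)=i$ are exact, so $W(x)=2^{k-j(x)}$ is a small gap function. It satisfies $2^k\le WT^4\le2^{k+3}$. Consequently, $G'=WG^4$ is at least $2^{k+4}$ on $S$ and lies in $[0,2^{k+3}]$ elsewhere. We take $t=2^{k+3}$. □

**Theorem 1** *For networks with binary observable and output variables and rational probabilities, the following statements are equivalent.*

*a. There is a polynomial $q$ such that every network of size $s$ that is isotone in mode has an equivalent network of size at most $q(s)$ that is isotone in distribution.*

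*b. $\mathrm{PP}\subseteq\mathrm{A_0PP/poly}$.*

*Each of them implies $\mathrm{NP^{PP}}\subseteq\mathrm{PP/poly}$.*

**Proof.** Assume a, and let $p$ be any small gap function. Then $\Phi_p$ is a small gap function too. By (3) and Lemma 2a, there is a network of polynomial size whose decision is $F_{h_p}$. It is isotone in mode, so it has an equivalent network $\mathcal B'$ of polynomial size that is isotone in distribution.

Let $P_c=Z\Pr(c,\cdot)$ be the counting functions of $\mathcal B'$, and apply Lemma 2b to the score $g=(P_1-P_0)/(P_1+P_0)$. In the free block, let the padding $u$ be the bitwise complement of $(\sigma,v)$. Then $|x|=m$, and $P_0$ and $P_1$ become small counting functions of $v$.

Since $1/|\lambda|$ is a value of $g$, we can write $\lambda=\lambda_1/\lambda_2$ with integers of polynomial bit length and $\lambda_2>0$. Put
$$T=\lambda_2(P_1+P_0),\qquad G=T+\lambda_1(P_1-P_0).$$
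Then $G/T=1+\lambda g$ is a one-sided test for $p(v)=0$. By Lemma 3, there is such a test of the form $G'/t$.

Now let $\mathcal L\in\mathrm{NP^{PP}}$. By Torán's theorem [18], there are a small gap function $p$ and a polynomially bounded $\ell$ such that
$$z\in\mathcal L\iff p(z,y)=0\text{ for some }y\in\{0,1\}^\ell .$$
Take $G'$ and $t$ for this $p$. As in [14], we sum high powers of the test. The gap function $\sum_yG'(z,y)^{\ell+1}$ is at least $2^{\ell+1}t^{\ell+1}$ for $z\in\mathcal L$, and lies in $[0,2^\ell t^{\ell+1}]$ otherwise. Hence $\mathrm{NP^{PP}}\subseteq\mathrm{A_0PP/poly}$. This gives both b and the final assertion.

Conversely, assume b. Let $\mathcal B$ be isotone in mode, with $n$ observable variables and decision $f$. The pairs of a network and an assignment with decision $1$ form a language in PP. So $f^{-1}(1)$ has a one-sided test $G/t$, with $G$ and $t$ of size polynomial in that of $\mathcal B$. Define
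$$\Phi(x)=\sum_{y\preceq x}G(y)^{n+1}-2^nt^{n+1}.$$
This is a gap function of polynomial size, and it is isotone because $G\ge0$. If $f(x)=1$, the term $y=x$ makes $\Phi(x)$ positive. If $f(x)=0$, then $f(y)=0$ for all $y\preceq x$, and so $\Phi(x)\le0$. The network given by (3) is therefore equivalent to $\mathcal B$ and isotone in distribution. □

By the Karp–Lipton theorem [19], applied relative to a PP oracle, either statement also collapses the hierarchy $\mathrm{PH^{PP}}$ to its second level. Note that Theorem 1 concerns the existence of the equivalent network, however long it may take to find.

## 5 AN UNCONDITIONAL SEPARATION

We now turn to table width. Section 5.1 shows that a one-sided test for orthogonality cannot be a quotient of two simple matrices. Section 5.2 derives the separation, and Section 5.3 describes two situations in which conversion is cheaper.

### 5.1 A BOUND ON RANK

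We use two published results.

- *Forster's theorem* [20]. Let $x_1,\dots,x_M\in\mathbb R^R$, with $M\ge R$, be such that any $R$ of them are linearly independent. Then there is an invertible matrix $Q$ for which the unit vectors $\hat x_i=Qx_i/\|Qx_i\|$ satisfy $\frac1M\sum_i\hat x_i\hat x_i^{\mathsf T}=I/R$.
- *Hypercontractivity* [21]. For $f\colon\{\pm1\}^n\to\mathbb R$ and $0\le\rho\le1$, the Fourier coefficients of $f$ satisfy $\sum_S\rho^{|S|}\hat f(S)^2\le\big(\mathbb E|f|^{1+\rho}\big)^{2/(1+\rho)}$.

The treatment of the denominator below adapts an idea of Klartag and Regev [22], and that of the numerator follows Razborov [23].

**Lemma 4** *Let $n$ be a multiple of $4$, and let $G$ and $T$ be real matrices with rows and columns indexed by $\{\pm1\}^n$. Suppose that $G$ has rank at most $r$, and that $T$ has positive entries and is a sum of at most $r$ non-negative matrices of rank one. If the entrywise quotient $G/T$ is a one-sided test for $\{(a,b):\langle a,b\rangle=0\}$, then $r\ge2^{\Omega(n^{1/4})}$.*

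**Proof.** Restrict both matrices to the group $\mathcal E$ of vectors with an even number of entries $-1$. Let $d=\lfloor\varepsilon n^{1/4}\rfloor$, for an absolute constant $\varepsilon<1/4$ chosen below. We assume that $r\le2^{d/3}$ and derive a contradiction for large $n$. Under this assumption, $r2^{-d}=o(1/r)$.

*Scaling.* The matrix $G+T$ is positive and has rank $R\le2r$. Write its entries as $\langle x_a,y_b\rangle$ with vectors in $\mathbb R^R$. A small perturbation of the vectors $\frac32x_a$ gives vectors $x'_a$ to which Forster's theorem applies and for which
$$\tfrac12\langle x'_a,y_b\rangle\le(G+T)(a,b)\le\langle x'_a,y_b\rangle .$$
Divide row $a$ by $\|Qx'_a\|$ and column $b$ by $\|(Q^{-1})^{\mathsf T}y_b\|$. The scaled numbers $\langle x'_a,y_b\rangle$ lie in $(0,1]$ and have mean square $1/R$, so their mean is at least $1/R$. The same scaling of $G$ and $T$ preserves the hypotheses. We may thus assume that
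$$0\le G,T\le1\qquad\text{and}\qquad\mathbb E[G+T]\ge\frac1{4r}, \tag{4}$$
where $\mathbb E$ is the mean over $\mathcal E\times\mathcal E$.

*Averaging by distance.* For even $k$, let $\mathbb E_k$ be the mean over the pairs at Hamming distance $k$. Each member of such a pair is uniform on $\mathcal E$. The orthogonal pairs are those with $k=n/2$. From now on, $k$ is even and $|k-n/2|\le\sqrt n$.

From each complementary pair of subsets of $\{1,\dots,n\}$, select one set $S$ with $|S|\le n/2$. The selected characters $\chi_S(a)=\prod_{i\in S}a_i$ form an orthonormal basis for the functions on $\mathcal E$. For every matrix $M$, expansion in this basis gives
$$\mathbb E_kM=\sum_S\hat M(S)K_{|S|}(k),\qquad\hat M(S)=\mathbb E\big[M(a,b)\chi_S(a)\chi_S(b)\big]. \tag{5}$$
Here $K_j(k)$ is the mean of a character of degree $j$ over the vectors with $k$ entries $-1$. It is the normalised Krawtchouk polynomial, of degree $j$ in $k$.

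By symmetry, $K_j(k)$ is also the average of all characters of degree $j$ at any one such vector. Over the whole cube, this average has mean square $\binom nj^{-1}$. For our values of $k$, the vectors with $k$ entries $-1$ form at least a fraction $1/(A^2\sqrt n)$ of the cube, for an absolute constant $A\ge1$. For $j\ge1$, therefore,
$$|K_j(k)|\le\kappa_j:=An^{1/4}\binom nj^{-1/2}\le An^{1/4}(j/n)^{j/2}.$$
Choose $\varepsilon=1/(1200A)$. For large $n$ we then have
$$\kappa_j\le\kappa_d\le2^{-d}\qquad(d<j\le n/2), \tag{6}$$
$$\sum_{j=1}^dd^j\kappa_j\le Adn^{-1/4}+An^{1/4}\sum_{j\ge2}\big(d^{3/2}n^{-1/2}\big)^j\le A(\varepsilon+2\varepsilon^3)\le\frac1{400}. \tag{7}$$

*The denominator.* Consider one term $\xi(a)\eta(b)$ of $T$. Since $T\le1$, we may take $\xi$ and $\eta$ with values in $[0,1]$. Let $\mu$ and $\nu$ be their means. If one of the means is below $2^{-d}$, then $\mathbb E_k[\xi\eta]$ and $\mu\nu$ both lie in $[0,2^{-d}]$.

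Otherwise, extend $\xi$ by zero to the cube. This halves its mean and its Fourier coefficients. Hypercontractivity with $\rho=1/d$ gives, for its coefficients on $\mathcal E$ and $1\le j\le d$,
$$\sum_{|S|=j}\hat\xi(S)^2\le4d^j(\mu/2)^{2d/(d+1)}\le4d^j\mu^2 .$$
The same bound holds for $\eta$ and $\nu$. By the Cauchy–Schwarz inequality, the sum of $|\hat\xi(S)\hat\eta(S)|$ is at most $4d^j\mu\nu$ over the sets of size $j$, and at most $1$ over all selected sets. Now (5), (6) and (7) yield
$$\big|\mathbb E_k[\xi\eta]-\mu\nu\big|\le\mu\nu/100+2^{-d}.$$
This bound thus holds for every term. With $\tau=\mathbb ET$, summing over the terms gives
$$|\mathbb E_kT-\tau|\le\tau/100+o(1/r). \tag{8}$$

*The numerator.* The numbers $\hat G(S)$ are the diagonal entries of the matrix $G/|\mathcal E|$ in an orthonormal basis. The sum of their absolute values is at most the trace norm of that matrix. This norm is at most $\sqrt r$, because the rank is at most $r$ and the Frobenius norm is at most $1$. By (5) and (6), there is a polynomial $P$ of degree at most $d$ with
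$$|\mathbb E_kG-P(k)|\le\sqrt r\,2^{-d}=o(1/r). \tag{9}$$

*The contradiction.* Let $\varphi=\mathbb E_{n/2}G$. Since $G\ge2T$ on orthogonal pairs, (8) gives $\varphi\ge1.98\tau-o(1/r)$. Since $G\le T$ on all other pairs, (4) gives $2\tau+\varphi\ge1/(4r)$. Together these imply $\varphi\ge1/(9r)$ for large $n$. For $k\ne n/2$, it follows that
$$0\le\mathbb E_kG\le\mathbb E_kT\le1.01\tau+o(1/r)\le(0.52+o(1))\varphi .$$
Put $q(i)=P(n/2+2i)/\varphi$ and $L=\lfloor\sqrt n/2\rfloor$. By (9), we have $q(0)\in[0.9,1.1]$ and $q(i)\in[-0.1,0.6]$ for $i=1,\dots,L$. Inequality (2), with $\theta=0.3$ and $B=1.2$, gives $d\ge\sqrt{L/5}>n^{1/4}/4$. This contradicts the choice of $d$. □

### 5.2 THE SEPARATING NETWORKS

The networks in the next theorem are naive Bayesian classifiers with one intermediate variable inserted between the output and the observations.

**Theorem 2** *For every positive multiple $n$ of $4$ there is a network $\mathcal B_n$, of size polynomial in $n$, that is isotone in mode. It has $O(n^2)$ observable variables $X_i$ and one intermediate variable $H$, and its only arcs are $C\to H$ and $H\to X_i$. Every equivalent network $\mathcal B'$ that is isotone in distribution, with arbitrary real probabilities, has the following properties.*

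*a. Its table width is at least $2^{\Omega(n^{1/4})}$.*

*b. If it has no intermediate variables and no zero probabilities, then its conditional probability tables contain at least $2^{\Omega(n^{1/4})}$ entries.*

**Proof.** Let $v$ consist of bits $z_1,\dots,z_{7n}$ and bits $y_{ij}$ for $1\le i<j\le7n$. Define
$$p(v)=\sum_{i<j}y_{ij}(1-2z_i)(1-2z_j).$$
Multiplying out $N$ and $D$ gives $O(n^4)$ terms for each. Every term is a bounded integer, times a monomial, times $100^{e|x|+(2-e)m}$ for some $e\in\{0,1,2\}$. Hence
$$\Phi_p=\sum_{t}s_t\prod_i\psi_{t,i}(X_i),$$
with $O(n^{16})$ non-zero terms, signs $s_t=\pm1$, and non-negative integer functions $\psi_{t,i}$ of polynomial bit length. We add two constant terms $+1$ and $-1$ to this sum.

Let $H$ range over the terms. Let $\Pr(H=t,X)$ be proportional to $\prod_i\psi_{t,i}(X_i)$, and let $C=1$ exactly if $s_H=+1$. This distribution factorises over the stated tree, and we take it for $\mathcal B_n$. The constant terms give every assignment to the observable variables positive probability. Moreover, $\Pr(1,X)-\Pr(0,X)$ is a positive multiple of $\Phi_p$. By Lemma 2a, the decision of $\mathcal B_n$ is $F_{h_p}$, so $\mathcal B_n$ is isotone in mode.

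To prove a, apply Lemma 2b to the score (1) of $\mathcal B'$. Let $Y$ be the set of the $7n$ variables $z_i$ in the free block. Take a junction tree of $\mathcal B'$ attaining its table width $\omega$. We may assume that $\omega\le2^{n/3}$, so that each bag contains at most $n/3$ variables of $Y$.

By the balanced separator property of tree decompositions [24], there are a bag $\beta$ and a partition $V_1,V_2$ of the remaining variables with two properties. Each part contains at most $2|Y|/3$ variables of $Y$, and every conditional probability table has all its variables in $V_1\cup\beta$ or all in $V_2\cup\beta$. Each part then contains at least $7n/3-n/3=2n$ variables of $Y$.

For $a,b\in\{\pm1\}^n$, we define an assignment to the free block as follows.

- Choose $n$ variables of $Y\cap V_1$ to encode $a$, through $z\mapsto1-2z$. Give $n$ further variables of $Y\cap V_1$ the complementary values.
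- Encode $b$ in the same way in $Y\cap V_2$, and set the rest of $Y$ to $0$.
- Set $y_{ij}=1$ exactly for the $n$ pairs of variables that encode corresponding coordinates of $a$ and $b$.
- The bits $(\sigma,v)$ now contain $\sigma+3n$ ones, whatever $a$ and $b$ are. Fix the padding so that $|x|=m$.

For this assignment, $p(v)=\langle a,b\rangle$.

Let $P_c(a,b)$ be the probability in $\mathcal B'$ of $C=c$ together with the resulting assignment to all four blocks. For each value assignment to $\beta$, the sum over the other intermediate variables splits into a non-negative function of $a$ times a non-negative function of $b$. So $P_c$ is a sum of at most $\omega$ non-negative matrices of rank one. By Lemma 2b, the matrices
$$T=P_1+P_0,\qquad G=T+\lambda(P_1-P_0)$$
satisfy the hypotheses of Lemma 4 with $r=2\omega$. This proves a.

To prove b, apply Lemma 2b instead to the isotone score $g=\log\Pr(1,\cdot)-\log\Pr(0,\cdot)$. If the tables have $e$ entries in all, then $g$ is a linear combination of at most $e$ indicators of partial assignments. Encode $a$ and $b$ as above, in any two disjoint subsets of $Y$ of size $2n$. Each indicator becomes a matrix of rank at most one. Lemma 4 now applies with $T\equiv1$, $G=1+\lambda g$ and $r=e+1$. □

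Theorem 2 cannot be extended to the size of arbitrary networks. The decision of $\mathcal B_n$ is computable in polynomial time, so a network of deterministic gates reproduces it and is trivially isotone in distribution. The theorem shows that such a network must have large table width. The obstruction for unrestricted networks is the one in Theorem 1.

### 5.3 WHEN CONVERSION IS CHEAPER

The intermediate variable of $\mathcal B_n$ is essential. In a naive Bayesian classifier without zero probabilities, the posterior log-odds form an affine function of $x$, and every affine function arises in this way. If the decision is isotone, it cannot depend on a variable with a negative coefficient, since it is also antitone in that variable. Replacing all negative coefficients by zero thus gives an equivalent naive classifier that is isotone in distribution.

A second essential feature is that some posteriors lie close to $1/2$.

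**Lemma 5** *Let $\mathcal B$ be isotone in mode, with $n$ observable variables and table width $\omega$. Suppose that $|\Pr(C=1\mid x)-\frac12|\ge\gamma>0$ for all $x$, and let $k=\lceil\ln(4n)/(4\gamma)\rceil$. Then some equivalent network that is isotone in distribution has table width at most $8n\omega^k$.*

**Proof.** Let $f$ be the decision of $\mathcal B$, and put
$$\pi(x)=\frac{\Pr(1,x)^k}{\Pr(1,x)^k+\Pr(0,x)^k}.$$
The odds in favour of the decision are at least $e^{4\gamma}$, so $|\pi-f|\le e^{-4\gamma k}\le1/(4n)$. As $f$ is isotone, raising one variable lowers $\pi$ by at most $1/(4n)$. The function
$$\pi'(x)=\tfrac34\pi(x)+\frac{|x|}{4n}$$
is therefore isotone. It is at least $9/16$ where $f=1$, and at most $7/16$ where $f=0$.

To realise $\pi'$ as a posterior, multiply $k$ copies of the joint distribution of $\mathcal B$ and normalise. The copies share the observable variables and the old output, now called $C'$, but have separate intermediate variables. Add a uniform index $I\in\{1,\dots,n\}$ and a bit $U$, and enforce $U=X_I$ by one factor on $(I,U,X_i)$ for each $i$. Let the new output $C$ copy $C'$ with probability $3/4$, and $U$ otherwise. Its posterior is $\pi'$.

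In an optimal junction tree of $\mathcal B$, replace each intermediate variable by its copies, and add $I,U,C',C$ to every bag. The new distribution factorises over these bags, whose table sizes are at most $8n\omega^k$. A distribution that factorises over a junction tree is represented by a network with that junction tree [25]. □

In $\mathcal B_n$, each term of $\Phi_p$ has absolute value $O(D_1D_2D_3D_4)$. By Lemma 2a, its posteriors therefore stay at distance $\gamma=\Omega(n^{-16})$ from $1/2$. Theorem 2 thus shows that the exponent in Lemma 5 must in general grow as a positive power of $1/\gamma$.

## 6 CONCLUSIONS

For a binary output variable, monotonicity in distribution restricts not only the probabilities of a network but also the decisions that a compact network can make. This holds unconditionally when compactness is measured by table width. When it is measured by size, it holds exactly if $\mathrm{PP}\not\subseteq\mathrm{A_0PP/poly}$.

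Consider any method for verifying, repairing or learning networks that secures monotone decisions by securing monotone probabilities. If it keeps junction trees of polynomial size, it must miss some monotone decision rules that have polynomial-size trees. Unless the above collapse occurs, lifting all structural restrictions while keeping the size polynomial still leaves it incomplete. Methods that are complete for monotonicity in mode will have to address that concept directly.

Our lower bounds require agreement on every input, and they leave open what happens if a small fraction of the decisions may change. It is also open whether a separation as in Theorem 2 holds for trees in which every variable has a bounded number of values.
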